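\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Sgn}{Sgn}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{An Exact High--Gain Stability Criterion for RISE Control of a Class of Uncertain MIMO Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The robust integral of the sign of the error (RISE) controller gives asymptotic tracking with a continuous input and no plant model. Its original analysis requires a symmetric positive definite input gain matrix. We determine how far this requirement can be relaxed. Consider a smooth square plant whose gain matrix has nonzero principal minors and a fixed zero pattern. We prove that the loop can be made stable for all sufficiently large diagonal signum gains if and only if the sign--corrected gain matrix is, after reordering the channels, block triangular with diagonal blocks that a positive diagonal scaling makes symmetric positive definite. Tracking is then semi--global and exponential. With three or more inputs, we also prove that almost every diagonally dominant gain matrix makes set--point regulation unstable for \emph{every} choice of positive diagonal gains. Such matrices lie arbitrarily close to the identity. For linear examples we construct periodic orbits that accumulate at zero error. These disprove the claim that the signs of the leading principal minors are enough for this controller.
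\end{abstract}

\section{Introduction}

Exact tracking by a continuous input is a long--standing goal in the robust control of multi--input multi--output (MIMO) systems. The usual model is
\begin{equation}
x^{(n)}=h(X)+g(X)\tau,\qquad X=(x,\dot x,\dots,x^{(n-1)}),\label{plant}
\end{equation}
where $x,\tau\in\R^m$ and $h$, $g$ are uncertain. Xian \emph{et al.} \cite{Xian} reached this goal for symmetric positive definite $g$ by adding the integral of the sign of the error to a linear feedback. The method, now called RISE, was later shown to converge exponentially \cite{Patil22}. Its latest extensions cover output feedback with a known input matrix \cite{Patil26} and prescribed performance with a single input \cite{Gkesoulis}.

The gain matrix of a MIMO plant need not be symmetric. Adaptive control deals with this through the factorization $g=SDU$, where $S$ is symmetric positive definite, $U$ is unit upper triangular, and $D$ is a diagonal sign matrix determined by the signs of the leading principal minors \cite{Morse}, \cite{Costa}. With only $D$ known, Chen \emph{et al.} \cite{Chen} obtained ultimate boundedness for \eqref{plant}. Bidikli \emph{et al.} \cite{Bidikli} then stated that RISE achieves asymptotic tracking with the same information. Their argument depends on an integral inequality, adapted from \cite{Stepanyan}, that does not hold as they state it (Remark \ref{rem:gap}). This leaves the question of whether symmetry is needed by the controller or only by its analysis.

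We show that, up to diagonal scaling and cascade connection, the controller needs it.
\begin{enumerate}
\item For gain matrices with nonzero principal minors and a fixed zero pattern, the loop can be made stable for all large signum gains exactly when $gD$ is \emph{block symmetrizable} (Theorems \ref{th:suff} and \ref{th:iff}). The scaling may be unknown and state dependent.
\item For $m\ge3$ and almost every diagonally dominant $gD$ with positive diagonal, no tuning makes a set point stable. For almost every matrix allowed in \cite{Bidikli}, the same is true of all sufficiently separated signum gains (Theorem \ref{th:unst}).
\item For $m=2$, with positive diagonal entries and cross couplings of opposite signs, a set point is unstable for an open dense set of ratios of the signum gains (Theorem \ref{th:unst}).
\end{enumerate}
Thus an arbitrarily small error in the input matrix can destroy the asymptotic stability of a RISE loop, and higher gains do not restore it.

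Near zero error the loop is a system of relays of relative degree two. Stability with one relay was settled by Anosov \cite{Anosov}; see also \cite{Johansson}, and \cite{Losev} for typical systems with two relays. Our instability proofs construct self--similar solutions of the coupled relays. Transferring them to the full loop by blowing up a return map is a technique from chattering control \cite{Zelikin}. Our use of a very fast oscillator with freely chosen phases is related to the anti--integrable limit of \cite{Aubry}.

Section II derives the error system and Section III describes the controller. Section IV states the results, Section V gives two examples, and Section VI concludes. The proofs are in the appendices.

\section{Error System Development}

Throughout, $h$ and $g$ are $C^\infty$ and $g(X)$ is invertible. A \emph{reference} is a $C^\infty$ function $x_r:[0,\infty)\to\R^m$ whose derivatives of orders $0,\dots,n+2$ are bounded. We write $X_r=(x_r,\dots,x_r^{(n-1)})$. Fix a monic Hurwitz polynomial $\chi(s)=s^{n-1}+as^{n-2}+\cdots$, with $\chi=1$ and $a=0$ if $n=1$, and define
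\[
\tilde x=x_r-x,\qquad e=\chi(d/dt)\tilde x,\qquad \xi=(\tilde x,\dots,\tilde x^{(n-2)}).
\]
The filtered errors of \cite{Xian} and \cite{Bidikli} have this form. There are constant matrices $F,B,\Gamma$, with $F$ Hurwitz, such that
\begin{equation}
\dot\xi=F\xi+Be,\qquad \dot e=\tilde x^{(n)}+ae+\Gamma\xi ,\label{filter}
\end{equation}
and $X-X_r$ is linear in $(\xi,e)$. For $n=1$ the variable $\xi$ is absent.

Let $D$ be a fixed diagonal matrix with entries $\pm1$ and put $M(X)=(g(X)D)^{-1}$. By \eqref{plant} and \eqref{filter},
\begin{equation}
M\dot e=M\big(x_r^{(n)}-h+ae+\Gamma\xi\big)-D\tau.\label{first}
\end{equation}
Differentiation gives
\begin{equation}
M(X)\ddot e=N(t,\zeta)-D\dot\tau,\qquad \zeta=(\xi,e,\dot e).\label{open}
\end{equation}
The function $N$ is smooth and independent of the controller. For bounded $\zeta$, it and its first derivatives are bounded uniformly in $t$. At zero error it equals
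\[
\bar N(t)=N(t,0)=\frac{d}{dt}\Big[M(X_r)\big(x_r^{(n)}-h(X_r)\big)\Big].
\]
In particular, $\bar N=0$ for a constant reference.

\section{Controller Formulation}

The RISE controller is
\begin{equation}
\tau(t)=\tau(t_0)+DK\big(e(t)-e(t_0)\big)+D\int_{t_0}^t(K\alpha e+u)\,d\sigma,\qquad u\in C\Sgn(e),\label{rise}
\end{equation}
where $K$, $\alpha$ and $C=\diag(c_1,\dots,c_m)$ are positive diagonal matrices. The signum acts componentwise, with $\Sgn(0)=[-1,1]$, so solutions are those of Filippov \cite{Filippov}. The choice $\tau(t_0)=0$ gives the controller of \cite{Bidikli}. With $r=\dot e+\alpha e$, the closed loop is
\begin{equation}
\dot\xi=F\xi+Be,\qquad M(X)\ddot e+u=N(t,\zeta)-Kr .\label{loop}
\end{equation}
By \eqref{first}, the initial error $\zeta(t_0)$ does not depend on the gains. We always assume
\begin{equation}
c_i>\sup_t|\bar N_i(t)|,\qquad i=1,\dots,m,\label{cgain}
\end{equation}
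so that $\zeta=0$ is a solution. Stability means Lyapunov stability of this solution, for every initial time and all solutions. An \emph{escaping solution} is one with $\zeta(t_0)=0$ that is not identically zero for $t>t_0$. If one exists, the origin is unstable.

\subsection{The Relay System}

The right side of the second equation in \eqref{loop} is small near a point $(t_0,0)$ with $\bar N(t_0)=0$, however large $K$ is. With $M=M(X_r(t_0))$, what remains is
\begin{equation}
M\ddot y=-u,\qquad u\in C\Sgn(y).\label{relay}
\end{equation}
This system is invariant under time reversal. It is also invariant under the dilations $\delta_\lambda(y,\dot y)=(\lambda^2y,\lambda\dot y)$, combined with $t\mapsto\lambda t$.

For an index set $J$, let $M_J$ be the corresponding principal submatrix, and let $M_{iJ}$ be the part of row $i$ in the columns $J$. We call $J$ \emph{admissible} if $M_J$ is invertible and
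\begin{equation}
\sum_{j\in J}\big|(M_{iJ}M_J^{-1})_j\big|\,c_j<c_i\qquad\text{for all }i\notin J.\label{adm}
\end{equation}
In that case every solution of
\begin{equation}
M_J\ddot y=-u_J,\qquad u_J\in C_J\Sgn(y),\label{relayJ}
\end{equation}
extended by zero, solves \eqref{relay}, with $u_i=M_{iJ}M_J^{-1}u_J$ for $i\notin J$. The full index set is always admissible.

\subsection{Cycles}

\begin{definition}
A \emph{cycle on $J$ with ratio $\lambda>0$} is a solution of \eqref{relayJ} on $[0,T]$, $T>0$, such that $(y,\dot y)(T)=\delta_\lambda(y,\dot y)(0)$, all zeros of the components are simple, no two components vanish together, and some component $y_j$ vanishes at $t=0$.
\end{definition}

Let $\Sigma$ be the slice $\{y_j=0,\ \dot y_j=\dot y_j(0)\}$. Follow a nearby point of $\Sigma$ through the same sequence of switchings, and dilate the end point back to $\Sigma$. This defines a smooth local diffeomorphism $\mathcal P$ of $\Sigma$ that fixes the initial point $z_*$ of the cycle. The cycle is \emph{nondegenerate} if $1$ is not an eigenvalue of $D\mathcal P(z_*)$. Starting at another switching, or using another slice transverse to the dilations, replaces $\mathcal P$ by a conjugate map.

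\section{Stability Analysis}

We first give a class of plants for which the controller works. Three lemmas then produce instability, and together these results give the characterization.

\begin{definition}
A square matrix $A$ is \emph{block symmetrizable} if a simultaneous permutation of its rows and columns makes it block triangular, and for each diagonal block $A_b$ there is a positive diagonal matrix $W_b$ such that $W_bA_b$ is symmetric positive definite.
\end{definition}

Since $W_bA_b^{-1}=W_b(W_bA_b)^{-1}W_b$, the matrices $gD$ and $M$ have this property together, with the same weights.

\begin{theorem}\label{th:suff}
\textbf{(Exponential tracking)} Suppose that $g(X)D$ is block symmetrizable, with a permutation and partition independent of $X$ and with smooth weights $W_b(X)$. Fix a reference, a gain $C$ satisfying \eqref{cgain}, and a positive diagonal matrix $K_0$. There is $\alpha_*$ such that the following holds for every scalar $\alpha\ge\alpha_*$ and every $R>0$. If $K=\kappa K_0$ with $\kappa$ large enough, then the origin of \eqref{loop} is stable, and every solution with $|\zeta(t_0)|\le R$ has bounded $\tau$ and satisfies $\tilde x^{(i)}\to0$ exponentially for $i=0,\dots,n$.
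\end{theorem}
\begin{IEEEproof}See Appendix \ref{app:suff}.\end{IEEEproof}

In the three lemmas, $M$ denotes the constant matrix $M(X_r(t_0))$.

\begin{lemma}\label{lem:escape}
Suppose that $\bar N(t_0)=0$ and that an admissible set carries a cycle with ratio $\lambda\neq1$. Then \eqref{loop} has an escaping solution for every $K$ and $\alpha$.
\end{lemma}
\begin{IEEEproof}See Appendix \ref{app:escape}.\end{IEEEproof}

\begin{lemma}\label{lem:two}
Suppose that $M_{11},M_{22}>0$ and $M_{12}M_{21}<0$. For an open dense set of ratios $c_2/c_1\in(0,\infty)$, there is a cycle on $\{1,2\}$ with $\lambda\ne1$.
\end{lemma}
\begin{IEEEproof}See Appendix \ref{app:two}.\end{IEEEproof}

Write $M_k$ for the leading $k\times k$ submatrix of $M$, and define the row vectors
\[
b^{(k)}=(M_{k1},\dots,M_{k,k-1})\,M_{k-1}^{-1}.
\]

\begin{lemma}\label{lem:pump}
Let $\{1,\dots,\ell\}$ be admissible, let $\det M_k>0$ for $k\le\ell$, and suppose that
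\begin{equation}
0<\sum_{j<k}|b^{(k)}_j|\,c_j<c_k,\qquad k=2,\dots,\ell.\label{order}
\end{equation}
Suppose also that no nonzero diagonal matrix $W$ makes $WM_\ell$ symmetric.
\begin{enumerate}
\item[(a)] Some admissible set carries a cycle with $\lambda\neq1$.
\item[(b)] If $g$ and $h$ are constant, $x_r=0$ and $K_{11}\ne aM_{11}$, then every neighborhood of the origin contains a nonconstant periodic orbit of \eqref{loop}.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}See Appendix \ref{app:pump}.\end{IEEEproof}

The idea of Lemma \ref{lem:pump} is as follows. Channels $i$ and $j$ exchange energy at a conversion rate set by $M_{ij}/M_{ji}$. If no $W$ exists, these rates are inconsistent, and energy sent around a loop of channels comes back changed. A fast channel of small amplitude can be made to carry energy around such a loop in either direction. The relative gain per cycle is independent of the size of the error, whereas the relative loss caused by $K$ tends to zero with the error.

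\begin{theorem}\label{th:iff}
\textbf{(Characterization)} Suppose that no principal minor of $g(X)$ vanishes, and that each entry of $g$ is either identically zero or nowhere zero. The following are equivalent.
\begin{enumerate}
\item[(a)] The matrix $g(X)D$ is block symmetrizable for every $X$.
\item[(b)] The conclusion of Theorem \ref{th:suff} holds for every reference, every $C$ satisfying \eqref{cgain} and every $K_0$.
\item[(c)] For every reference there is $c_*$ such that, for every diagonal $C\ge c_*I$, some $K$ and $\alpha$ make the origin of \eqref{loop} stable.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Appendix \ref{app:main}.\end{IEEEproof}

Theorem \ref{th:iff} leaves room for a fortunate choice of the ratios $c_i/c_j$. The next theorem addresses this. For $m\ge3$, call an invertible matrix $A$ \emph{generic} if $M=A^{-1}$ has no zero entry and
\begin{equation}
M_{ij}M_{jk}M_{ki}\ne M_{ji}M_{kj}M_{ik}\qquad\text{for some }i,j,k.\label{generic}
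\end{equation}
The generic matrices form an open set whose complement has measure zero.

\begin{theorem}\label{th:unst}
\textbf{(Instability)} Suppose that $\bar N(t_0)=0$, as for any constant reference, and put $A=g(X_r(t_0))D$. In each of the following cases the origin of \eqref{loop} is unstable for every $K$ and $\alpha$.
\begin{enumerate}
\item[(i)] $m\ge3$, $A$ is generic, $A_{ii}>\sum_{j\ne i}|A_{ij}|$ for all $i$, and $C$ is arbitrary.
\item[(ii)] $m\ge3$, $A$ is generic with positive leading principal minors, and $c_i\ge c_A\sum_{j>i}c_j$ for all $i$, where the constant $c_A$ depends only on $A$.
\item[(iii)] $m=2$, $A_{11},A_{22}>0$, $A_{12}A_{21}<0$, and $c_2/c_1$ lies in an open dense subset of $(0,\infty)$ that depends only on $A$.
\end{enumerate}
In cases (i) and (ii), suppose further that $g$ and $h$ are constant, $x_r=0$, and $K_{ii}\neq aM_{ii}$ for all $i$. Then every neighborhood of the origin contains a nonconstant periodic orbit, so the origin is not attractive either.
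\end{theorem}
\begin{IEEEproof}See Appendix \ref{app:main}.\end{IEEEproof}

\begin{remark}\label{rem:gap}
Lemma 1 of \cite{Bidikli} asserts that, for a scalar signal with $e$ and $\dot e$ bounded, there are constants $\gamma_1,\gamma_2$ such that
\[
\int_{t_0}^t|\dot e|\,d\sigma\le\gamma_1+\gamma_2\int_{t_0}^t|e|\,d\sigma+|e(t)|.
\]
For $e(t)=t^{-1}\sin t^2$ and $t_0=1$, the left side grows linearly and the right side logarithmically. The first example below shows that the convergence theorem built on this lemma also fails. Our results do not contradict the ultimate boundedness results of \cite{Chen} and \cite{Bidikli}.
\end{remark}

\section{Examples}

\subsection{Three Weakly Coupled Integrators}

Let $x_r=0$, $0<|\epsilon|<1$, and
\[
x_i^{(n)}=h_i+\tau_i+\epsilon\tau_{i+1},\qquad i\in\mathbb Z/3\mathbb Z,
\]
where $h$ is a constant load. Here $g=I+\epsilon\Pi$, with $\Pi$ a cyclic permutation matrix. The symmetric part of $g$ is positive definite and all its principal minors are positive, so $D=I$. We have
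\[
M=\frac{I-\epsilon\Pi+\epsilon^2\Pi^2}{1+\epsilon^3}.
\]
The two products in \eqref{generic} are proportional to $-\epsilon^3$ and $\epsilon^6$, so Theorem \ref{th:unst}(i) applies. The loop is unstable for all $C$, $K$ and $\alpha$, however small $\epsilon$ is.

There are also arbitrarily small periodic orbits, for every $K$ if $n=1$, and whenever all $K_{ii}>a/(1+\epsilon^3)$ in general. In these orbits all three channels switch transversally, so sliding plays no part. Equation \eqref{loop} does not contain the constant $h$. By \eqref{first}, any point of such an orbit therefore has $\tau=0$ for a suitable small $h$. Hence there are arbitrarily small loads and initial states for which the controller, started with $\tau(t_0)=0$, gives a nonzero periodic tracking error. This contradicts Theorem 2 of \cite{Bidikli}.

\subsection{A Two--Link Manipulator}

The manipulator simulated in \cite{Bidikli} has $D=I$ and
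\[
g=\begin{bmatrix}0.97&-s\\-0.97-s&3.45+s\end{bmatrix},\qquad s=1.04\cos q_2+0.6\sin q_2 .
\]
The reference used there satisfies $|q_2|\le45^\circ$. In that range $s>0$, so $g$ is block symmetrizable, which is consistent with the reported convergence. At a set point with $q_2=-90^\circ$, however, $g_{12}=0.6$ and $g_{21}=-0.37$. By Theorem \ref{th:unst}(iii), this set point is unstable for an open dense set of ratios $c_2/c_1$ and all $K$ and $\alpha$.

\section{Conclusion}

For gain matrices with nonzero principal minors and a fixed zero pattern, block symmetrizability is the exact condition under which RISE can be made stable at all large signum gains. With three or more inputs the condition fails for almost every matrix, and for almost every diagonally dominant matrix no tuning helps. The cause is that the leading part \eqref{relay} of the loop has no damping, so the obstruction concerns this controller rather than the plants. We have not decided whether particular gain ratios outside the cases of Theorem \ref{th:unst} can stabilize a plant that is not block symmetrizable.

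\appendices

\section{Proof of Theorem \ref{th:suff}}\label{app:suff}

Take $\alpha\ge1$. All constants may depend on the plant, the reference, $C$ and $K_0$.

\subsection*{Step 1: Boundedness}
By \eqref{loop},
\[
\dot r=-\kappa M^{-1}K_0r+M^{-1}(N-u)+\alpha\dot e .
\]
Each diagonal block of $M^{-1}K_0$ is a product of two symmetric positive definite matrices, so all eigenvalues of $M^{-1}K_0$ are positive. Let $P(X)>0$ be the smooth solution of $PM^{-1}K_0+(M^{-1}K_0)^TP=I$. On an interval $[s,t]$ where $\zeta$ obeys a given bound, $\dot P$ is bounded. Differentiating $r^TPr$ then gives, for large $\kappa$,
\begin{equation}
|r(t)|\le\ell_1|r(s)|\exp\big(-\kappa(t-s)/\ell_1\big)+\frac{\ell_2}{\kappa}\Big(1+\sup_{[s,t]}\alpha|\dot e|\Big).\label{rbound}
\end{equation}
Here $\ell_1$ depends only on the bound for $(\xi,e)$, and $\ell_2$ only on the bound for $\zeta$.

The pair $(\xi,e)$ is the state of an exponentially stable linear filter with input $r$. Given $\alpha$ and $R$, let $R_1-1$ bound its free response, and put $R_2=\ell_1(R_1)(1+\alpha)R+1$. As long as $|(\xi,e)|\le R_1$ and $|r|\le R_2$, the forced response is $O(1/\kappa)$ by \eqref{rbound}. For large $\kappa$ neither bound can therefore be reached. Solutions exist for all time, and
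\[
|\zeta(t)|\le\ell_3\big(|\zeta(t_0)|\exp(-(t-t_0)/\ell_3)+1/\kappa\big),
\]
with $\ell_3$ independent of $\kappa$.

\subsection*{Step 2: Bounds Independent of the Linear Gains}
By \eqref{cgain} there are $\delta\in(0,1]$ and $\delta_0>0$ such that $|N_i|\le c_i-\delta_0$ whenever $|\zeta|\le\delta$. For large $\kappa$, Step 1 gives $|\zeta|\le\delta/\alpha$ after a finite time. Apply \eqref{rbound} again, now with $|\zeta|\le1$ and $\alpha|\dot e|\le1$. After a further finite time, $\kappa|r|\le2\ell_2(1)+1$. If $\zeta(t_0)$ is small enough, both inequalities hold from $t_0$ on.

Once they hold, \eqref{loop} bounds $\ddot e$. The total time derivatives of $N$, $M$ and $W_b$ are then bounded by a constant independent of $\alpha$, $\kappa$ and $R$.

\subsection*{Step 3: Convergence}
Order the channels so that $M$ is block upper triangular. Fix a block $b$, and let the subscript $+$ collect the later blocks. Write $W=W_b=\diag(w_i)$ and $S=WM_b$, and put $q=r_b+M_b^{-1}M_{b+}\dot e_+$. Then
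\begin{align*}
M_b\dot q&=N_b-u_b-K_bq+\alpha M_b(q-\alpha e_b)+O(|\dot e_+|),\\
\dot e_b&=q-\alpha e_b+O(|\dot e_+|).
\end{align*}
As in \cite{Patil22}, we use the functions $p_i=c_i|e_i|-N_ie_i\ge\delta_0|e_i|$. They satisfy $\dot p_i=(u_i-N_i)\dot e_i-\dot N_ie_i$ almost everywhere, because $\dot e_i=0$ almost everywhere on $\{e_i=0\}$. Define
\[
V=\tfrac12q^TSq+\tfrac12\alpha^2e_b^TSe_b+\sum_{i\in b}w_ip_i .
\]
The terms containing $u_b$ and the cross terms cancel in $\dot V$, leaving
\begin{align*}
\dot V={}&-q^T\big(WK_b-\alpha S-\tfrac12\dot S\big)q-\alpha^2e_b^T\big(\alpha S-\tfrac12\dot S\big)e_b\\
&-\sum_{i\in b}\big[(\alpha w_i-\dot w_i)p_i+w_i\dot N_ie_i\big]+O(|\dot e_+|).
\end{align*}
By Step 2 we can choose $\alpha_*$, and then $\kappa$, so that $\dot V\le-V+O(|\dot e_+|)$. The remainder is absent for the last block. Backward induction on the blocks shows that $(e,\dot e)\to0$ exponentially, and that $\sup_t|(e,\dot e)|\to0$ as $\zeta(t_0)\to0$. Equations \eqref{filter} and \eqref{first} give the remaining conclusions.\hfill$\blacksquare$

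\section{Proof of Lemma \ref{lem:escape}}\label{app:escape}

Let $J$ be the admissible set. Reversing the cycle if necessary, assume $\lambda>1$. Put $e_i\equiv0$ for $i\notin J$. The rows $J$ of \eqref{loop}, together with the equation for $\xi$, form a closed system. The other rows determine $u_i$ for $i\notin J$, and \eqref{adm} gives $|u_i|<c_i$ near $(t_0,0)$. It therefore suffices to find an escaping solution of this reduced system.

Start it at a time $t_1$, with filter state $\xi$ and $(e_J,\dot e_J)=\delta_\rho z$, where $z\in\Sigma$. Substitute $t=t_1+\rho s$ and $e_J=\rho^2y$. Between switchings, the new equations depend smoothly on $\rho$, including at $\rho=0$. For $\rho=0$, $t_1=t_0$ and $\xi=0$, they reduce to \eqref{relayJ} and $d\xi/ds=0$. The switchings of the cycle are transversal and separate. Following them therefore defines a smooth local diffeomorphism
\[
(\rho,z,t_1,\xi)\mapsto\big(\rho\Lambda,\ Z,\ t_1+O(\rho),\ \xi+O(\rho)\big),
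\]
where $\Lambda$ and $Z$ are smooth functions of all four variables. It fixes $(0,z_*,t_0,0)$, and $\Lambda=\lambda$ there.

We use the strong unstable manifold theorem \cite{HPS}. At a fixed point of a smooth local diffeomorphism there is a local manifold, tangent to the sum of the generalized eigenspaces for eigenvalues of modulus greater than one, on which backward iterates converge geometrically to the fixed point. Eigenvalues of modulus one are allowed.

The covector $d\rho$ is a left eigenvector with eigenvalue $\lambda>1$, so it does not vanish on that tangent space. The manifold thus contains a point with $\rho>0$. Its backward iterates have $\rho>0$ and satisfy $(\rho,t_1,\xi)\to(0,t_0,0)$. The corresponding arcs join into a nonzero solution with $\zeta(t)\to0$ as $t\downarrow t_0$.\hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:two}}\label{app:two}

Scaling the equations and the variables by positive constants, we may assume
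\[
M=\begin{bmatrix}1&\beta\\-\beta&1\end{bmatrix},\quad\beta\ne0,\qquad c_1=1,\quad c_2=c.
\]
Put $v=\dot y$ and $p=Mv$. The system is Hamiltonian, with momenta $(p_1,-p_2)$ and indefinite energy
\[
H=\tfrac12(v_1^2-v_2^2)+\beta v_1v_2+|y_1|-c|y_2|.
\]
We work on the cone $\mathcal Z=\{H=0\}\setminus\{0\}$. On $\mathcal Z$ we never have $y_i=v_i=0$, so all crossings are transversal.

\subsection*{Step 1: A Circle Map}
Every orbit on $\mathcal Z$ reaches a next zero of $y_1$ within $\mathcal Z$. Otherwise $y_1$ has one sign, say $y_1>0$, up to a time $T$, where either $T=\infty$ or the state tends to zero as $t\to T$. The function $y_1+\beta y_2$ has second derivative $-1$, so it is negative near $T$. Then $y_2$ has a fixed sign, and $u$ is constant, near $T$. The positive function $u^Ty$ has the constant second derivative $-u^TM^{-1}u<0$ there. This is impossible in both cases.

On $y_1=0$, the equation $H=0$ reads $(1+\beta^2)v_1^2=p_2^2+2c|y_2|$. The section $\mathcal Z\cap\{y_1=0,\ v_1>0\}$ is therefore the punctured $(y_2,p_2)$ plane. Let $\mathcal T_c$ follow an orbit to the next zero of $y_1$ and then negate the state. This is a piecewise smooth homeomorphism that commutes with the dilations.

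Write points of the plane as $\delta_\varrho z(\theta)$, with $z(\theta)$ on the unit circle. Choose the parameter $\theta\in\R/\mathbb Z$ so that the area form $\omega=dy_2\wedge dp_2$ is a constant multiple of $\varrho^2d\varrho\wedge d\theta$. Then
\[
\mathcal T_c(\varrho,\theta)=\big(\Lambda_c(\theta)\varrho,\ f_c(\theta)\big).
\]

Regard $c$ as a coordinate with conjugate momentum $I$, so that $\dot I=|y_2|$. Hamiltonian transition maps between sections of an energy level preserve the symplectic form. Applied between consecutive switchings, this shows that the extended return map preserves $\omega+dI\wedge dc$. The increment of $I$ is $G=\int|y_2|\,dt>0$, which is homogeneous of degree three in $\varrho$. Evaluating the form on the pairs $(\partial_\varrho,\partial_\theta)$ and $(\partial_\varrho,\partial_c)$ gives
\begin{equation}
\Lambda_c^3\,\partial_\theta f_c=1,\qquad \Lambda_c^3\,\partial_cf_c=k_0\,G|_{\varrho=1},\label{twist}
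\end{equation}
with a constant $k_0\ne0$. The function $f$ is locally Lipschitz, these identities hold almost everywhere, and $\Lambda$ and $G$ are continuous. Hence $f_c$ is a $C^1$ family of orientation preserving circle diffeomorphisms, strictly monotone in $c$.

\subsection*{Step 2: No Odd Iterate Is the Identity}
Suppose that $f_c$ has finite odd order $q$. Then every orbit of $f_c$ has least period $q$, and \eqref{twist} shows that $\mathcal T_c^q$ is the identity.

Call the two rays $y_2=0$ \emph{corners}. The reflection $y_2\mapsto-y_2$ fixes both corners. It conjugates $f_c$ to its inverse, because $(y,v,t)\mapsto(-y,v,-t)$ is a symmetry. If $f_c^j$ took one corner to the other, so would $f_c^{-j}$. Then $q$ would divide $2j$, and hence $j$, which is absurd. So the orbit of a corner passes through $y=0$ exactly once in $q$ returns. All its other switchings give smooth transition maps. Since $\mathcal T_c^q$ is the identity, the transition between sections of $\mathcal Z$ just before and just after $y=0$ must also be smooth.

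We show that it is not. Let $t_i^0$ be the zero of component $i$ of the incoming parabola $y^-$. Then $\delta=t_2^0-t_1^0$ is a smooth function with nonzero differential on the incoming section. Let $A=M^{-1}$ and let $\Delta_i$ be the jump of $u_i$. The outgoing parabola is
\[
y^+(t)=y^-(t)-\tfrac12\sum_{i=1}^2A_{\cdot i}\Delta_i(t-t_i)^2,
\]
where the true switching times are
\begin{align*}
t_1&=t_1^0,& t_2&=t_2^0+\frac{A_{21}\Delta_1}{2v_2}\delta^2+O(\delta^3)&&\text{if }\delta>0,\\
t_2&=t_2^0,& t_1&=t_1^0+\frac{A_{12}\Delta_2}{2v_1}\delta^2+O(\delta^3)&&\text{if }\delta<0.
\end{align*}
Extend both branches smoothly and compare their outgoing parabolas at time $t_1^0$. The positions differ by $O(\delta^3)$, and the values of $p$ differ by
\[
\tfrac12\Delta_1\Delta_2\,\delta^2\,(-A_{12}/v_1,\ A_{21}/v_2)+O(\delta^3).
\]
The difference of order $\delta^2$ is nonzero. It is not parallel to the flow, whose position component is $v\ne0$. Thus the transition map is not $C^2$, a contradiction.

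\subsection*{Step 3: Hyperbolic Periodic Points}
Let $\hat f_c$ be a continuous family of lifts. We use three standard facts about the rotation number \cite[Sec.~11.1]{KH}. It is continuous in $c$. It equals $j/q$ exactly when
\begin{equation}
\hat f_c^{\,q}(\theta)-\theta-j=0\label{per}
\end{equation}
has a solution. In a strictly monotone family, it takes each irrational value at most once.

Take any open interval of values of $c$. If the rotation number is constant there, it is rational. Otherwise it takes a value $j/q$ with $q$ odd. For that parameter, the left side of \eqref{per} vanishes somewhere but, by Step 2, not identically. By monotonicity it changes sign for all nearby $c$ on one side. In both cases, one equation \eqref{per} is solvable for all $c$ in a subinterval.

By \eqref{twist}, its solution set is a $C^1$ graph $c=c(\theta)$. By Sard's theorem, almost every $c$ in the subinterval is a regular value of this function. Discard also the at most two values for which a corner solves \eqref{per}. For each remaining $c$ there is a periodic point whose orbit avoids the corners and has $\partial_\theta\hat f_c^{\,q}\ne1$. By \eqref{twist}, following it for $2q$ returns gives a cycle with $\lambda\ne1$. Such a point persists under small changes of $c$, so the set of suitable $c$ contains an open dense set.\hfill$\blacksquare$

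\section{Proof of Lemma \ref{lem:pump}}\label{app:pump}

Every set $\{1,\dots,k\}$ with $k\le\ell$ is admissible. Indeed, prescribe $|u_j|\le c_j$ for $j\le k$ and put $y_i=0$ for $i>k$. Rows $k+1,\dots,\ell$ of \eqref{relay} give successively $u_i=\sum_{j<i}b^{(i)}_ju_j$, so $|u_i|<c_i$ by \eqref{order}. Admissibility of $\{1,\dots,\ell\}$ gives the same for $i>\ell$.

Call $k$ \emph{conservative} if $WM_k$ is symmetric for some diagonal $W$ with $w_1=1$. The system on $\{1,\dots,k\}$ then conserves
\begin{equation}
H=\tfrac12\dot y^TWM_k\dot y+u^TWy .\label{energy}
\end{equation}
Let $k_*\le\ell$ be the first index that is not conservative. Let $y^0$ consist of three periods of a nonzero solution of $M_{11}\ddot y_1=-c_1\sgn y_1$. We prove the following by induction on $k\le k_*$.

\emph{Claim.} There are nondegenerate cycles on $\{1,\dots,k\}$, arbitrarily $C^1$--close to a time shift of $(y^0,0,\dots,0)$, in which every channel switches at least six times.

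For $k<k_*$ such cycles have $H>0$. Since $\delta_\lambda$ multiplies $H$ by $\lambda^2$, they have ratio one and are periodic. For $k=k_*$ we shall obtain $\lambda\neq1$. The claim holds for $k=1$, because $\Sigma$ is then a point. Let $2\le k\le k_*$, let $y_*$ be a cycle given by the claim for $k-1$, and let $W$ belong to $k-1$.

\subsection*{Step 1: Separating the Last Channel}
Write $y=(\bar y,v)$ and $u=(\bar u,u_k)$, with $v=y_k$. Put
\begin{gather*}
\bar M=M_{k-1},\qquad b=b^{(k)},\qquad \mu=\det M_k/\det\bar M>0,\\
\beta=\bar M^{-1}(M_{1k},\dots,M_{k-1,k})^T,\qquad\gamma=W\beta,\qquad\tilde y=\bar y+\beta v.
\end{gather*}
The equations become
\begin{equation}
\bar M\ddot{\tilde y}=-\bar u,\qquad \mu\ddot v=-c_k\sgn v+b\bar u,\label{split}
\end{equation}
and relay $j<k$ switches when $\tilde y_j=\beta_jv$. Since $W\bar M^{-1}=\bar M^{-T}W$, a relation $\gamma=w_kb^T$ would give $w_jM_{jk}=w_kM_{kj}$ for all $j<k$. Hence
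\begin{equation}
\gamma\text{ is not a multiple of }b^T\text{ when }k=k_*.\label{notmult}
\end{equation}

Let $T$ be the duration of $y_*$. Index its switchings by $l$, counting the two end points as one. Let $t_l^*$ be the time, $j(l)$ the channel, and $\Delta_l$ the jump of $u_{j(l)}$. Call a switching a \emph{kick} if $b_{j(l)}\ne0$. Since $b\ne0$, the number $Q$ of kicks is at least six. Start the cycle at a kick, and index the kicks by $q$ modulo $Q$.

From kick $q$ to kick $q+1$, an interval of length $S_q$, the bias $b\bar u$ has a constant value $\theta_q$. By \eqref{order}, $|\theta_q|<c_k$. If kick $q$ is switching $l$, the bias jumps there by
\[
d_q=\theta_q-\theta_{q-1}=b_{j(l)}\Delta_l\neq0 .
\]
Every switching $l$ lies in one interval $q$, at a fraction $\vartheta_l\in[0,1)$ of its length.

On interval $q$, the second equation of \eqref{split} conserves $E=\frac\mu2\dot v^2+c_k|v|-\theta_qv$. Its nonzero solutions are
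\[
v(t)=E\,V_q\big(\phi+t/(\pi_q\sqrt E)\big),
\]
where $\pi_q>0$ is the period at unit energy. The function $V_q$ is $1$--periodic, $C^1$ and piecewise quadratic. We normalize it by $V_q(0)=0<V_q'(0)$. Its second derivative jumps at $0$. At kick $q$ the energy changes by $-d_qv$.

\subsection*{Step 2: Choosing the Phases}
Let $\nu\in\R^Q$ be a small vector in the hyperplane $\sum_qd_q\nu_q=0$. Up to scale, its entries will be the values of $v$ at the kicks. Put $E_0=1$ and $E_q=E_{q-1}-d_q\nu_q$, so that $E_Q=E_0$. Define phases $\phi_q,\psi_q$ near zero by
\[
E_qV_q(\phi_q)=\nu_q,\qquad E_qV_q(\psi_q)=\nu_{q+1}.
\]
For a switching $l$ in interval $q$, put
\begin{equation}
v_l=E_qV_q\big((1-\vartheta_l)\phi_q+\vartheta_l\psi_q\big),\qquad\text{and let}\quad \mathcal E=\sum_l\gamma_{j(l)}\Delta_lv_l .\label{work}
\end{equation}
We show that $\nu$ can be chosen with all $v_l\neq0$ and, if $k=k_*$, with $\mathcal E\ne0$.

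Each $v_l$ is a $C^1$ function of $\nu$, with differential $(1-\vartheta_l)d\nu_q+\vartheta_l\,d\nu_{q+1}$ at zero. These forms are pairwise independent on the hyperplane. Indeed, a nontrivial combination of two of them is nonzero and involves at most four coordinates, whereas all $Q\ge6$ numbers $d_q$ are nonzero. Near zero, the sets $\{v_l=0\}$ are therefore pairwise transversal $C^1$ hypersurfaces. It remains to show that $\mathcal E$ does not vanish identically near zero when $k=k_*$.

Suppose that it does, and let $l$ not be a kick. Choose a small $\nu$ at which $v_l$ vanishes and no other $v_{l'}$ does. In particular, all $\nu_q\ne0$. Near this point the phases and the other $v_{l'}$ are smooth, but $v_l$ is not $C^2$, because $V_q''$ jumps. So $\gamma_{j(l)}=0$. Thus $\mathcal E$ involves only kicks, and it is a linear form in $\nu$ that vanishes on the hyperplane. Its coefficients $\gamma_{j(l)}\Delta_l$ are then proportional to $d_q=b_{j(l)}\Delta_l$. Every channel switches, so $\gamma$ is a multiple of $b^T$. This contradicts \eqref{notmult}.

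Fix such a $\nu$ and denote the resulting data by $E_q^*,\phi_q^*,\psi_q^*,\mathcal E^*$.

\subsection*{Step 3: Closing the Orbit}
Put $\bar n_q=S_q/(\pi_q\sqrt{E_q^*})$. We need a sequence $\eps\to0$ and integers $n_q$ such that
\begin{equation}
\eps n_q\to\bar n_q,\qquad n_q\vartheta_l\to0\pmod 1\quad\text{for all }q,l.\label{dirichlet}
\end{equation}
By Dirichlet's approximation theorem, for each $i\ge1$ there is a positive integer $p_i$ such that every $p_i\vartheta_l$ is within $i^{-2}$ of an integer. Then $\eps=1/(ip_i)$ and $n_q=p_i\lfloor i\bar n_q\rfloor$ satisfy \eqref{dirichlet}.

Let $\Sigma$, $z_*$ and $\mathcal P$ belong to $y_*$. Our unknowns are $(\hat z,\phi,\psi)$, in a small fixed neighborhood of $(0,\phi^*,\psi^*)$, with $\hat z$ tangent to $\Sigma$. For $0\le q<Q$, now define $E_q$ by
\[
\eps\pi_q\sqrt{E_q}\,(n_q+\psi_q-\phi_q)=S_q .
\]
Then $E_q\to E_q^*$ in $C^1$ as a function of the unknowns.

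We build a trial trajectory. It starts with $(\bar y,\dot{\tilde y})=z:=z_*+\eps^{3/2}\hat z$. At the time $T_q$ of kick $q$, the last channel is restarted as
\begin{equation}
v(t)=\eps^2E_qV_q\Big(\phi_q+(n_q+\psi_q-\phi_q)\frac{t-T_q}{S_q}\Big),\label{fast}
\end{equation}
which solves \eqref{split} with energy $\eps^2E_q$. The variables $\tilde y$ and $\dot{\tilde y}$ stay continuous and obey \eqref{split}. The first $k-1$ relays switch in the same order as for $y_*$. The time $t_l$ of switching $l$ is the root of $\tilde y_{j(l)}=\beta_{j(l)}v$ near $t_l^*$.

At the final switching write $(\bar y,\dot{\tilde y})=\delta_\lambda z^+$, with $z^+\in\Sigma$. Let $\eps^2\nu_q^{\rm out}$ be the value of $v$ at the end of interval $q$. Let $\eps^2E_q^{\rm out}$ be its energy there, computed with the new bias $\theta_{q+1}$. Set $E_Q=\lambda^2E_0$ and $\phi_Q=\phi_0$, and impose
\begin{equation}
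\eps^{-3/2}(z^+-z)=0,\qquad \nu_q^{\rm out}=E_{q+1}V_{q+1}(\phi_{q+1}),\qquad E_q^{\rm out}=E_{q+1}\label{match}
\end{equation}
for $0\le q<Q$.

To find the limit of these equations, we first show that $t_l-t_l^*=O(\eps^{3/2})$ in $C^1$ with respect to the unknowns. Suppose this holds for the earlier switchings. The current parabola $\tilde y$ then differs from that of $y_*$ by $O(\eps^{3/2})$ in $C^1$. By \eqref{fast}, $\dot v=O(\eps)$, while $v$ and its derivatives with respect to the unknowns at fixed $t$ are $O(\eps^2)$. The zero of $y_*$ at $t_l^*$ is simple, so the implicit function theorem gives the estimate for $t_l$.

Since $n_q\eps^{3/2}\to0$, the phase in \eqref{fast} at time $t_l$ converges modulo one to $(1-\vartheta_l)\phi_q+\vartheta_l\psi_q$, by \eqref{dirichlet}. At the end of the interval it converges to $\psi_q$. Both limits hold in $C^1$. The switching levels $\beta_{j(l)}v(t_l)$ are therefore $O(\eps^2)$ in $C^1$. The end point depends smoothly on $z$ and on these levels, so $z^+=\mathcal P(z)+O(\eps^2)$ and $\lambda\to1$ in $C^1$. Hence \eqref{match} converges in $C^1$ to
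\begin{equation}
\begin{gathered}
(D\mathcal P(z_*)-I)\hat z=0,\qquad E_q^*V_q(\psi_q)=E_{q+1}^*V_{q+1}(\phi_{q+1}),\\
E_q^*-d_{q+1}E_q^*V_q(\psi_q)=E_{q+1}^* .
\end{gathered}\label{limit}
\end{equation}
The point $(0,\phi^*,\psi^*)$ solves \eqref{limit}, and the Jacobian there is invertible. Indeed, the first equation determines $\hat z$ by nondegeneracy, the third determines $\psi_q$ because $d_{q+1}\ne0$, and the second then determines $\phi_{q+1}$. For small $\eps$ in the sequence, \eqref{match} thus has a solution that tends to this point and has an invertible Jacobian.

At this solution the restarts change nothing: the values of $v$ and of the energy agree, and $\dot v>0$ on both sides. The function $\bar y$ is $C^1$--close to $y_*$, so its components vanish only at the prescribed switchings, and simply. The zeros of $v$ are simple, their number tends to infinity, and $v(t_l)\ne0$ by Step 2. We have obtained a cycle on $\{1,\dots,k\}$ with ratio $\lambda$, close to $(y_*,0)$.

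This cycle is nondegenerate. The variables $(\hat z,\phi_0,\psi_0)$ are local coordinates on a slice of the initial switching surface that is transverse to the dilations. Likewise, $(\phi_q,\psi_q)$ are local coordinates for $(v,\dot v)$ at kick $q$. Along true trajectories, the equations of \eqref{match} at the intermediate kicks hold identically. A vector fixed by the linearized return map also satisfies the linearized closing equations. It therefore gives a kernel vector of the Jacobian of \eqref{match}, and must vanish. This proves the claim.

\subsection*{Step 4: The Ratio}
Let $k=k_*$. The quantity
\[
\tilde H=\tfrac12\dot{\tilde y}^TW\bar M\dot{\tilde y}+\bar u^TW\tilde y
\]
is constant between the times $t_l$. At $t_l$ it jumps by $w_{j(l)}\Delta_l\tilde y_{j(l)}=\gamma_{j(l)}\Delta_lv(t_l)$. Summing over the cycle gives
\[
(\lambda^2-1)\tilde H(0^+)=\eps^2\big(\mathcal E^*+o(1)\big)\ne0 .
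\]
Hence $\lambda\ne1$, which proves (a).

\subsection*{Step 5: Periodic Orbits}
Under the hypotheses of (b), the closed loop is
\[
M\ddot e+u=B_1\dot e+B_0e+B_2\xi,\qquad\dot\xi=F\xi+Be,
\]
with constant matrices and $B_1=aM-K$. Put $e_i\equiv0$ for $i>k=k_*$. By admissibility this is consistent near the origin. Substitute
\[
t=\rho s,\qquad e=\rho^2y,\qquad\xi=\rho\eta,\qquad\rho=\sigma\eps^2,
\]
where $\sigma\ne0$ may have either sign. Let primes denote derivatives in $s$. Then \eqref{split} becomes
\[
\bar M\tilde y''=-\bar u+\rho\bar f,\qquad \mu v''=-c_k\sgn v+b\bar u+\rho(f_k-b\bar f),\qquad\eta'=\rho(F\eta+\rho By),
\]
where $(\bar f,f_k)$ consists of the first $k$ entries of $B_1y'+\rho B_0y+B_2\eta$. Let $\bar B_1$ be the leading submatrix of $B_1$ of order $k-1$. Since $(B_1)_{11}\ne0$, we can take $y_*$ so close to $(y^0,0,\dots,0)$ that
\[
\mathcal D=\int_0^T\dot y_*^TW\bar B_1\dot y_*\,dt\ne0 .
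\]

Repeat Step 3 for these equations, with $\sigma$ and $\eta_0=\eta(0)$ as further unknowns. Formula \eqref{fast} now prescribes only $(v,v')$ at each restart. Between kicks, $f$ is bounded and Lipschitz, uniformly in $\eps$. The bias $\theta(s)=\theta_q+\rho(f_k-b\bar f)$ therefore has $\theta-\theta_q=O(\eps^2)$ and $\theta'=O(\eps^2)$. The energy $E=\frac\mu2v'^2+c_k|v|-\theta(s)v$ satisfies $E'=-\theta'v=O(\eps^2)E$.

It follows that the speed of $v$ at each zero and its acceleration between zeros have relative errors $O(\eps^2)$, and so does the duration of each arc. The accumulated time shift is $O(\eps^2)$, which is a phase shift of $O(\eps)$. The forcing changes $(\tilde y,\tilde y')$ by $O(\eps^2)$. Consequently the equations \eqref{match}, which remain continuous in the unknowns, still converge uniformly to \eqref{limit}.

Add the two equations
\begin{equation}
\frac{\eta(T_Q)-\eta_0}{\rho}=0,\qquad \sum_l\gamma_{j(l)}\Delta_l\frac{v(t_l)}{\eps^2}+\sigma\int_0^{T_Q}\tilde y'^TW\bar f\,ds=0,\label{extra}
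\end{equation}
where all times are measured in $s$. Their uniform limits are
\[
TF\eta_0=0,\qquad\mathcal E(\phi,\psi)+\sigma\mathcal D=0 .
\]
Here $\mathcal E(\phi,\psi)$ is \eqref{work} with $E_q=E_q^*$, and the term in $\eta_0$ integrates to zero because $y_*$ is periodic. The enlarged limit system has a zero with $\eta_0=0$ and $\sigma=-\mathcal E^*/\mathcal D\ne0$. Its Jacobian there is block triangular and invertible. Brouwer degree is stable under uniform perturbations, so \eqref{match} and \eqref{extra} have a common solution nearby for all small $\eps$ in the sequence.

At that solution, the second equation in \eqref{extra} says that the total change of $\tilde H$ is zero. By \eqref{match}, this change equals $(\lambda^2-1)\tilde H(0^+)$. Since $\tilde H(0^+)>0$, we get $\lambda=1$. The solution is therefore periodic and nonconstant. In the original variables, $\sup_t|\zeta|=O(\eps^2)$. This proves (b).\hfill$\blacksquare$

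\section{Proofs of Theorems \ref{th:iff} and \ref{th:unst}}\label{app:main}

\subsection*{Theorem \ref{th:iff}}
Assume (a). The irreducible diagonal blocks of $gD$ are determined by the fixed zero pattern. At each $X$, such a block is a principal submatrix of one of the blocks in the definition of block symmetrizability. It therefore has positive weights that make it symmetric positive definite. Normalize one weight in each block to $1$. The others are products of ratios of nonvanishing entries along a spanning tree, so they are smooth in $X$. Theorem \ref{th:suff} now gives (b). Clearly (b) implies (c).

Suppose that (a) fails at $X_0$, and put $M=M(X_0)$. By Jacobi's identity for the minors of an inverse, no principal minor of $M$ vanishes. Choose a compactly supported reference that, near $t_0=0$, solves $x_r^{(n)}=h(X_r)$ with $X_r(0)=X_0$. Then $\bar N(0)=0$.

In each case below we choose a set $J$ and gains $c_j$, $j\in J$. We then take the other gains large enough to make $J$ admissible, and obtain an escaping solution for all $K$ and $\alpha$. Multiplying $C$ by a positive scalar only rescales the solutions of \eqref{relay} and preserves \eqref{adm}. So the construction works with arbitrarily large $C$, and (c) fails.

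\emph{Case 1: some principal minor is negative.} The corresponding submatrix has a real eigenvalue $-\mu<0$. Let $J$ be the support of an eigenvector, and let $y_0$ be its restriction to $J$. Then $M_Jy_0=-\mu y_0$. Put $c_j=\mu|y_{0,j}|$. Freeze $u_J=\mu y_0$ in the reduced system of Appendix \ref{app:escape}, and solve the resulting smooth equation from $\zeta(0)=0$. The solution has $\ddot e_J(0)=y_0$. For small $t>0$ its signs agree with $u_J$, so it is an escaping solution.

\emph{Case 2: all principal minors are positive, and $M_{ij}M_{ji}<0$ for some $i,j$.} Apply Lemmas \ref{lem:two} and \ref{lem:escape} with $J=\{i,j\}$.

\emph{Case 3: all principal minors are positive, and $M_{ij}M_{ji}\ge0$ for all $i,j$.} Consider an irreducible diagonal block $M_J$, and suppose that $WM_J$ is symmetric for a nonzero diagonal $W$. If $w_i\ne0$ and $M_{ij}\ne0$, then $w_iM_{ij}=w_jM_{ji}$ shows that $w_j$ is nonzero and has the sign of $w_i$. By irreducibility we may take $W$ positive. Then $WM_J$ has positive principal minors, so it is positive definite.

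Since $M$ is not block symmetrizable, some irreducible block $M_J$ admits no such $W$. By irreducibility, its indices can be numbered so that every row after the first has a nonzero entry to the left of the diagonal. Then each $b^{(k)}$ is nonzero, and we can choose $c_1,c_2,\dots$ successively to satisfy \eqref{order}. Lemmas \ref{lem:pump} and \ref{lem:escape} apply.\hfill$\blacksquare$

\subsection*{Theorem \ref{th:unst}}
In case (iii), the matrix $M=A^{-1}$ satisfies the hypotheses of Lemma \ref{lem:two}, and Lemma \ref{lem:escape} gives instability.

In cases (i) and (ii) we verify the hypotheses of Lemma \ref{lem:pump} with $\ell=m$. The matrix $M$ has no zero entry. If $WM$ were symmetric for a nonzero diagonal $W$, all $w_i$ would be nonzero, and the two products in \eqref{generic} would be equal for all $i,j,k$. So no such $W$ exists. Moreover, every $b^{(k)}$ that is defined is nonzero. It remains to number the channels so that $\det M_k>0$ and the right inequality in \eqref{order} holds.

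In case (i), number them so that $c_1\le\dots\le c_m$. The matrix $M_k^{-1}$ is the Schur complement of $A$ obtained by eliminating the indices greater than $k$. Gaussian elimination preserves strict row diagonal dominance with a positive diagonal. The last row of $M_k^{-1}$ is
\[
\frac{\det M_{k-1}}{\det M_k}\,\big(-b^{(k)},\ 1\big).
\]
Hence all $\det M_k$ are positive and $\sum_j|b_j^{(k)}|<1$, which gives \eqref{order}.

In case (ii), reverse the numbering. By Jacobi's identity, $\det M_k$ equals the original leading principal minor of $A$ of order $m-k$, divided by $\det A$. It is therefore positive. Any $c_A>\max_{k,j}|b_j^{(k)}|$ gives \eqref{order}.

Lemmas \ref{lem:pump}(a) and \ref{lem:escape} now give instability, and Lemma \ref{lem:pump}(b) gives the periodic orbits.\hfill$\blacksquare$

\end{document}
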